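\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}_1}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{\small\bf HEAVY TRAFFIC LIMIT OF A MULTI-SERVER GATED PROCESSOR\\
SHARING QUEUE WITH A CHAOTIC FLUID MODEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a queue in which $N\ge2$ servers, possibly of different speeds, share
a waiting room. A free server takes all waiting jobs as a batch, performs a
fixed (possibly zero) amount of setup work, and serves the batch by processor
sharing. With one server the critical fluid model of this policy is periodic.
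With several it is chaotic, and its time averages depend on the initial state.
For renewal arrivals and i.i.d.\ atom-free job sizes, both with finite
variance, we prove that the queue still has a heavy traffic limit, because its
own randomness selects one invariant law of the fluid model. The workload
converges to a Bessel process with drift, whose dimension depends on this law
when there are setups. The measure-valued state obeys an averaging principle in
which the division of work is uniform on a simplex. We also find the steady
state limit, and show that at workloads of order $r$ the sharp threshold for
averaging from all initial states is a time of order $r\log r$.
\end{abstract}

\section{Introduction}

Consider $N$ servers that draw their work from one waiting room. Whenever a
server is free and the room is not empty, that server takes every waiting job
and the gate closes behind them. The server works through its batch by
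processor sharing, while later arrivals collect until some server is free
again. For $N=1$ this is the gated processor sharing queue of Gromoll and
Kochalski \cite{GK}. We also allow each batch to carry a fixed amount
$\gamma\ge0$ of setup work, since spreading such a cost over many jobs is a
common reason for batching.

The usual route to a heavy traffic limit is due to Bramson \cite{Br} and
Williams \cite{Wi}, and was carried out for processor sharing by Gromoll
\cite{Gr}. It starts by showing that critical fluid paths converge to invariant
states. Gromoll and Kochalski found that this fails for the gated queue, whose
fluid paths settle into periodic orbits. They proposed to look for a diffusion
on the set of orbits, with averaging along each orbit, and asked more generally
how diffusion limits relate to fluid models that never come to rest. Averaging
along a periodic orbit is familiar from single-server polling systems, through
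the work of Coffman, Puhalskii, and Reiman \cite{CPR1,CPR2} and Jennings
\cite{Je}; a Bessel limit caused by switchover times appears in \cite{CPR2}.
Much less is known when there are several servers; see the survey \cite{BB}.

With a second server, typical fluid paths no longer approach periodic orbits.
The fluid model is chaotic. For equal speeds it is equivalent to the switched
arrival system of Chase, Serrano, and Ramadge \cite{CSR}, whose absolutely
continuous invariant law was found in every dimension by Sch\"urmann and
Hoffmann \cite{SH}; see also Blank and Bunimovich \cite{BlBu}. At each workload
level there are infinitely many other invariant laws, and they predict
different diffusions. For instance, equal servers can take turns serving equal
batches. At workload $w$, setups would then add work at rate
$(N+1)\gamma/(2w)$. The absolutely continuous law gives the rate $N\gamma/w$
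instead. Fluid limits on bounded time intervals cannot decide between these.
Nor is the effect of discrete jobs obviously harmless: the simulations of
Katzorke and Pikovsky \cite{KaP} show that the statistics of a deterministic
switched arrival system are very sensitive to its packet size.

The goal of this article is to show that the stochastic queue selects the
absolutely continuous law, and to deduce its heavy traffic limit. We assume
renewal arrivals, i.i.d.\ job sizes with an atom-free law, and finite
variances. Under these assumptions we prove a diffusion limit for the workload,
an averaging principle for the measure-valued state, and a steady state limit.
We also determine how long a time average must be to see the selected law from
every initial state. The limits are explicit. Given the workload, its division
among the $N$ servers and the waiting room is uniform on a simplex, whatever
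the speeds of the servers. We know of no published diffusion limit for a queue
whose critical fluid model is chaotic.

In place of state space collapse we use a counting argument. We show that the
order in which the servers take batches has the statistics of an i.i.d.\
sequence. The idea that small noise selects an invariant law through an entropy
inequality comes from the theory of randomly perturbed dynamical systems; see
Kifer \cite{Ki} and Cowieson and Young \cite{CY}. That theory assumes regular
perturbations, and selection can fail for piecewise smooth maps \cite{BK}. Here
the noise is generated by the queue. It acts on one batch at a time, need not
have a density, and degenerates when two servers finish almost together. Our
argument rests on a local renewal estimate for a single batch, combined with a
proof that such near coincidences are rare.

\subsection{Notation}

Coordinates of $x\in\mathbb{R}^N$ are written $x^i$, the unit vectors are
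$\mathbf{e}_i$, and $|x|=\sum_i|x^i|$. For $I\subset\{1,\ldots,N\}$ let
$x(I)=\sum_{i\in I}x^i$. Positive parts of vectors are taken coordinatewise. The
symbols $O_P$ and $o_P$ refer to bounds in probability, and $C$ is a constant
that may change from line to line.

For measures we follow \cite{GK}. Let $\chi$ be the identity on $\mathbb{R}_+$
and $\langle g,\zeta\rangle=\int g\,d\zeta$. The space $\cM$ consists of the
finite measures on $\mathbb{R}_+$ with $\langle\chi,\zeta\rangle<\infty$.
Convergence in $\cM$ means weak convergence together with convergence of
$\langle\chi,\cdot\rangle$. The measure $\zeta(\cdot+_0s)$ is the restriction
of $\zeta$ to $(s,\infty)$, moved left by $s$; it is zero for $s=\infty$. For
$x\ge0$ define
\begin{equation}\label{e.R}
 R(\zeta,x)=\zeta(\cdot+_0s),\quad\text{where $s\in[0,\infty]$ solves}\quad
 \langle\chi\wedge s,\zeta\rangle=(\langle\chi,\zeta\rangle-x)^+.
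\end{equation}
This is what processor sharing leaves of a batch $\zeta$ once its work has been
reduced to at most $x$. Note that $R(a\zeta,ax)=aR(\zeta,x)$ for $a>0$.

\section{Model and main results}

We describe the queue, then its fluid model and the invariant law that will be
selected, and then state the three limit theorems.

\subsection{Stochastic model}\label{s.model}

Fix $N\ge2$ and positive speeds $c=(c_1,\ldots,c_N)$ with sum one, and put
$c_*=\min_ic_i$. Let $\{u_j\}$ and $\{v_j\}$ be independent i.i.d.\ sequences of
positive random variables with mean one and finite variance. The law $\nu$ of
$v_1$ has no atoms. Put
\[
 \kappa=\operatorname{Var}u_1+\operatorname{Var}v_1>0,\qquad
 S_n=v_1+\cdots+v_n.
\]
These assumptions hold throughout the article. Job $j$ has size $v_j$ and
arrives at time $U_j$, where $U_1\ge0$ and $U_{j+1}=U_j+u_j/\rho$. The load
$\rho$ always lies in $[1/2,2]$. Let $E(t)$ count the arrivals in $[0,t]$, and
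define
\[
 \mathcal{E}(t)=\sum_{j\le E(t)}\delta_{v_j},\qquad V(t)=S_{E(t)},\qquad
 y(t)=U_{E(t)+1}-t .
\]

When jobs are waiting and some server is free, the free server of smallest
index takes them all, including any job arriving at that instant. Server $i$
works at speed $c_i$. It first does $\gamma\ge0$ units of setup work, and then
serves its batch by processor sharing. Let $x^i(t)$ be its remaining work,
setup included, and let $\mathcal{B}_i(t)\in\cM$ have a unit atom at the
original size of each job of its latest batch. The residual sizes at server $i$
are then described by $\sigma_i(t)=R(\mathcal{B}_i(t),x^i(t))$. Let $\mu(t)$
have a unit atom at the size of each waiting job. The state descriptor and the
workload are
\[
 \cZ(t)=(\sigma_1(t),\ldots,\sigma_N(t),\mu(t))\in\cM^{N+1},\qquad
 W(t)=|x(t)|+\langle\chi,\mu(t)\rangle .
\]
The initial condition consists of $U_1$ and the values of $x$, $\mathcal{B}_i$,
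and $\mu$ at time $0-$. It has finitely many jobs and is independent of
$\{u_j\}$ and $\{v_j\}$.

Let $a_0<a_1<\cdots$ be the times at which an arrival finds the waiting room
empty. Put $X_k=x(a_k-)$ and $W_k=|X_k|=W(a_k-)$. Exactly one batch starts in
$[a_{k-1},a_k)$, and we call it batch $k$. It starts at server $i_k$ at time
$\beta_k=a_{k-1}+t_k$, where
\[
 t_k=\min_iX^i_{k-1}/c_i\le W_{k-1}
\]
and $i_k$ is the smallest minimizer. Let $b_k$ be the total size of its jobs,
and let $y_k=a_k-\beta_k$. Then
\begin{equation}\label{e.rec}
 X_k=\bigl(X_{k-1}-t_kc+(b_k+\gamma)\mathbf{e}_{i_k}-y_kc\bigr)^+ .
\end{equation}
The capacity $\iota_k$ left unused in $[a_{k-1},a_k)$ satisfies
\begin{equation}\label{e.idle}
 W_k=W_{k-1}+b_k+\gamma-t_k-y_k+\iota_k,\qquad
 0\le\iota_k\le y_k1_{\{\min_iX^i_k=0\}} .
\end{equation}
Let $\sF_k$ be the history up to $a_k$, without the size of the job arriving
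then. The variables $t_k$, $i_k$, and $\beta_k$ are $\sF_{k-1}$-measurable.
Given $\sF_{k-1}$, the input from $a_{k-1}$ on is a fresh copy of the input
with $U_1=0$. In particular, $(b_k,y_k)$ has the conditional law of
$(V(t),y(t))$ for that input, at $t=t_k$.

\subsection{Fluid model}

The critical fluid model is obtained from \eqref{e.rec} by dropping $\gamma$
and $y_k$ and replacing $b_k$ by $t_k$. It conserves workload and commutes with
scaling, so we consider it on $\mathbb{S}=\{x\in\mathbb{R}_+^N:|x|=1\}$. Define
linear maps
\[
 A_ix=x+x^i(c-\mathbf{e}_i),\qquad
 A_i^{-1}x=x+(x^i/c_i)(\mathbf{e}_i-c).
\]
The map $A_i$ does not increase $|\cdot|$. It sends $\mathbb{S}$ onto the set
$\mathbb{S}_i$ of points at which $i$ minimizes $x^i/c_i$, and one step of the
fluid model applies $A_i^{-1}$ on $\mathbb{S}_i$. For two equal servers this is
the doubling map. By \eqref{e.rec}, the queue follows the fluid model up to the
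error
\begin{equation}\label{e.err}
 |X_{k-1}-A_{i_k}X_k|\le|X_k-A_{i_k}^{-1}X_{k-1}|\le|b_k-t_k|+\gamma+y_k .
\end{equation}

We refer to the server indices as letters. Let $\mathsf{P}$ be the law under
which the letters of $\omega=(\omega_k)_{k\in\mathbb{Z}}$ are independent with
$\mathsf{P}(\omega_k=i)=c_i$, and write $\mathsf{E}$ for its expectation. The
next statement is proved in Section \ref{s.prelim}. For equal speeds it is
essentially contained in \cite{CSR,SH}.

\begin{prop}\label{p.fluid}
If every letter occurs infinitely often in both directions in $\omega$, there
is exactly one sequence $\bar X_k=\bar X_k(\omega)\in\mathbb{S}$ with
$\bar X_{k-1}=A_{\omega_k}\bar X_k$ for all $k\in\mathbb{Z}$. Its coordinates
are positive, and $\omega_k$ is the only minimizer of $\bar X^i_{k-1}/c_i$.
Under $\mathsf{P}$, the point $\bar X_k$ is uniform on $\mathbb{S}$ and
independent of $(\omega_l)_{l\le k}$.
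\end{prop}

Thus every periodic sequence using all letters gives a periodic fluid path,
whereas by the ergodic theorem almost every fluid path is equidistributed in
$\mathbb{S}$. The size of fluid batch $k$ is
\[
 \bar b_k=\bar X_k^{\omega_k}=\min_i\bar X^i_{k-1}/c_i ,
\]
and $\mathsf{E}\bar b_k=1/N$. For equal servers taking turns one has instead
$\bar b_k=2/(N+1)$.

Let $\bar B^i=\bar b_l$, where $l$ is the largest index $l\le0$ with
$\omega_l=i$. At time $s\le\bar b_1$ after the start of batch $0$, the
measure-valued fluid state is $z(\bar X_0,\bar B,s)$, where
\[
 z(x,B,s)=\bigl(R(B^1\nu,x^1-c_1s),\ldots,R(B^N\nu,x^N-c_Ns),\,s\nu\bigr).
\]
Define a random element $\Xi$ of $\cM^{N+1}$ by
\begin{equation}\label{e.Xi}
 \E f(\Xi)=N\,\mathsf{E}\int_0^{\bar b_1}f\bigl(z(\bar X_0,\bar B,s)\bigr)\,ds,
\end{equation}
and put $\bar f(\lambda)=\E f(\lambda\Xi)$ for $\lambda\ge0$. The map
$(x,s)\mapsto(x-sc,s)$ is an affine bijection from
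$\{(x,s):x\in\mathbb{S},\ 0\le s\le\min_ix^i/c_i\}$ to the unit simplex of
$\mathbb{R}^{N+1}_+$. Hence the vector of first moments of $\Xi$ is uniform on
that simplex.

\subsection{Sequence of models and main results}

Consider models indexed by $r\to\infty$, in which only the load and the initial
condition depend on $r$.

\textbf{Diffusion scaling.} Put $\hat W^r(t)=r^{-1}W^r(r^2t)$ and
$\hat\cZ^r(t)=r^{-1}\cZ^r(r^2t)$.

\textbf{Asymptotic assumptions.} The heavy traffic condition is
\begin{equation}\label{e.ht}
 r(1-\rho^r)\to\theta\in\mathbb{R}.
\end{equation}
For the initial conditions we require, for some random variable $W^*(0)$, that
\begin{equation}\label{e.init}
 r^{-1}W^r(0-)\Rightarrow W^*(0),\qquad r^{-1}U^r_1\Rightarrow0 .
\end{equation}
Nothing is assumed about how the initial work is arranged.

\textbf{The limiting diffusion.} Let $\Lambda$ be a Brownian motion with drift
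$-\theta$ and variance $\kappa$, independent of $W^*(0)$. Let $W^*=\sqrt Q$,
where
\begin{equation}\label{e.sde}
 Q(t)=W^*(0)^2+(\kappa+2N\gamma)t+2\int_0^t\sqrt{Q(s)}\,d\Lambda(s).
\end{equation}
After Girsanov's theorem removes the drift of $\Lambda$, this is a rescaled
squared Bessel equation, so it has a pathwise unique solution
\cite[Chapter XI]{RY}. On $(0,\infty)$ the generator of $W^*$ is
\[
 \frac\kappa2\frac{d^2}{dw^2}+\Bigl(\frac{N\gamma}{w}-\theta\Bigr)\frac d{dw}.
\]
If zero is reached it is instantaneously reflecting. For $\gamma=0$ the process
is reflected Brownian motion. For $\theta>0$ its unique invariant law is its
normalized speed measure, the gamma law with shape $1+2N\gamma/\kappa$ and rate
$2\theta/\kappa$. Let $W^*(\infty)$ have this law and be independent of $\Xi$.

In the following theorems, $f$ ranges over the bounded continuous functions on
$\cM^{N+1}$.

\begin{thm}\label{t.main}
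Under the assumptions of Section \ref{s.model} and
\eqref{e.ht}--\eqref{e.init}, $\hat W^r\Rightarrow W^*$ in
$\mathbf{D}([0,\infty),\mathbb{R}_+)$. Moreover, for all $f$ and $T>0$,
\begin{equation}\label{e.avg}
 \sup_{t\le T}\left|\int_0^t\Bigl(f(\hat\cZ^r(s))-\bar f(\hat W^r(s))\Bigr)ds
 \right|\to0\quad\text{in probability.}
\end{equation}
\end{thm}

\begin{thm}\label{t.steady}
Under the assumptions of Section \ref{s.model} and \eqref{e.ht} with
$\theta>0$, for all $f$ and arbitrary initial conditions,
\[
 \lim_{r\to\infty}\limsup_{t\to\infty}\left|\frac1t\int_0^t
 \E f(r^{-1}\cZ^r(s))\,ds-\E f(W^*(\infty)\Xi)\right|=0 .
\]
In particular, if the processes $\cZ^r$ are stationary, then
$r^{-1}\cZ^r(0)\Rightarrow W^*(\infty)\Xi$.
\end{thm}

\begin{thm}\label{t.scale}
Under the assumptions of Section \ref{s.model} and \eqref{e.ht}, let
$\lambda>0$ and $0<h_r=o(r^2)$. The convergence
\[
 \frac1{h_r}\int_0^{h_r}f(r^{-1}\cZ^r(t))\,dt\to\bar f(\lambda)
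 \quad\text{in probability}
\]
holds for all $f$, and all initial conditions satisfying \eqref{e.init} with
$W^*(0)=\lambda$, if and only if $h_r/(r\log r)\to\infty$.
\end{thm}

Section \ref{s.prelim} contains the deterministic and renewal estimates. Section
\ref{s.select} proves selection of the uniform law at a fixed workload level,
and Section \ref{s.conv} deduces the theorems. The last section computes two
performance measures.

\section{Preliminary observations}\label{s.prelim}

We start with the fluid model. Say that a word has $p$ rounds if it can be cut
into $p$ consecutive pieces, each containing every letter.

\begin{lem}\label{l.contract}
If $\omega_1\cdots\omega_m$ has $p$ rounds, then
$A_{\omega_1}\cdots A_{\omega_m}\mathbb{S}$ has diameter at most
$2(1+2c_*)^{-p}$.
\end{lem}

\textbf{Proof.} For a row vector $g$, passing to $gA_i$ replaces the $i$th entry
by the weighted mean $g\cdot c$. So the largest entry never increases and the
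smallest never decreases. Let $d$ and $d'$ be their difference before and after
one round. Each mean inserted during the round is at distance at least $c_*d'$
from both original extremes. At the end all entries are inserted means, so
$d'\le d-2c_*d'$. The diameter in question is the supremum of the final
difference over $g\in[-1,1]^N$. \done

\textbf{Proof of Proposition \ref{p.fluid}.} By Lemma \ref{l.contract}, the
nested compact sets $A_{\omega_{k+1}}\cdots A_{\omega_{k+m}}\mathbb{S}$ shrink
to a point $\bar X_k$ as $m\to\infty$. This gives existence, uniqueness, and the
independence statement.

Given $k$, choose $i$ with $\bar X^i_k>0$, and let $l\le k$ be maximal with
$\omega_l=i$. Then $\bar X^i_l>0$, so $\bar X_{l-1}$ and all its predecessors
have positive coordinates. Since $l\to\infty$ as $k\to\infty$, all the
$\bar X_k$ do. The minimizer is unique because
$\bar X^j_{k-1}/c_j=\bar b_k+\bar X^j_k/c_j$ for $j\ne\omega_k$.

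The sets $\mathbb{S}_i$ tile $\mathbb{S}$ and have relative volumes
$\det A_i=c_i$. So if $X$ is uniform on $\mathbb{S}$ and independent of
$\omega$, then $A_{\omega_{k+1}}\cdots A_{\omega_{k+m}}X$ is uniform for each
$m$. Its limit $\bar X_k$ is therefore uniform. \done

\begin{lem}\label{l.R}
The map $R$ is continuous at every $(\zeta,x)$ for which $\zeta$ has no atoms.
\end{lem}

\textbf{Proof.} Let $(\zeta_n,x_n)\to(\zeta,x)$, and pass to a subsequence along
which the shifts $s_n$ in \eqref{e.R} converge to some $s\in[0,\infty]$. The
monotone functions $s'\mapsto\langle\chi\wedge s',\zeta_n\rangle$ converge
pointwise on $[0,\infty]$ to a continuous limit, hence uniformly. So $s$ is a
shift for $(\zeta,x)$. Since $\zeta$ has no atom at $s$, we have
$\zeta_n(\cdot+_0s_n)\to\zeta(\cdot+_0s)$ weakly. The first moments
$x_n\wedge\langle\chi,\zeta_n\rangle$ converge as well. \done

In the rest of this section $U_1=0$, and all estimates are uniform in
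$\rho\in[1/2,2]$.

\begin{lem}\label{l.renewal}
\textup{(a)} The variables $y(t)$, $t\ge0$, are uniformly integrable.

\noindent\textup{(b)} $\E\sup_{s\le t}y(s)^2$ is at most $C(1+t)$, and is $o(t)$
as $t\to\infty$.

\noindent\textup{(c)} If $\langle g^2,\nu\rangle<\infty$, then
$\E\sup_{s\le t}(\langle g,\mathcal{E}(s)\rangle-\rho s\langle g,\nu\rangle)^2
\le C_g(1+t)$.
\end{lem}

\textbf{Proof.} The renewal measure of a unit interval is bounded, so
$\PP(y(t)>z)\le C\sum_{m\ge0}\PP(2u_1>m+z)$. The right side is integrable over
$z>0$, which gives (a). For every $z>0$, Wald's identity gives
\[
 \E\sup_{s\le t}y(s)^2\le4z^2+C(1+t)\,\E[u_1^2;u_1>z],
\]
and (b) follows. For (c), write the centered quantity as
\[
 \sum_{j\le E(s)}\bigl(g(v_j)-\langle g,\nu\rangle u_j\bigr)
 +\rho\langle g,\nu\rangle y(s),
\]
and use (b) and Doob's inequality at the stopping time $E(t)$. \done

Let $\phi$ be the centered normal density with variance
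$\operatorname{Var}v_1$. Since $\nu$ is nonlattice, Stone's local limit theorem
\cite{St} states that for each $L>0$,
\begin{equation}\label{e.stone}
 \sup_z\left|\sqrt n\,\PP(z\le S_n\le z+L)
 -L\phi\Bigl(\frac{z-n}{\sqrt n}\Bigr)\right|\to0,\qquad n\to\infty .
\end{equation}
Condition on $E(t)=n$, and use \eqref{e.stone} for large $n$ and tightness of
$S_n$ for the remaining $n$. This gives
\begin{equation}\label{e.anti}
 \lim_{z\to\infty}\ \sup_{t\ge0}\PP(z\le V(t)\le z+L)=0 .
\end{equation}

The next lemma is the source of the selection. Its point is that the supremum
inside the sum costs nothing asymptotically, which would be false for
deterministic input.

\begin{lem}\label{l.key}
Fix $0<L\le\ell$. For integers $m\ge0$ and real $z$, let $q(m,z)$ be the
supremum of $\PP(V(t)\in J)$ over all $t\ge0$ with $|t-m\ell|\le\ell$ and all
intervals $J\subset[z-\ell,z+\ell]$ of length $L$. Then $\sum_mq(m,z)$ is
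bounded in $z$, and
\[
 \sum_{m\ge0}q(m,z)\le\frac{L}{\rho\ell}+o(1),\qquad z\to\infty .
\]
\end{lem}

\textbf{Proof.} For $n\ge1$, let $g_z(n)$ be the supremum of $\PP(S_n\in J)$
over the same intervals. Sizes are independent of arrival times, so
\[
 q(m,z)\le\E\sup\{g_z(E(t)):t\ge0,\ |t-m\ell|\le\ell\}.
\]
This supremum is at most the average of $g_z(E(\cdot))$ over
$[m\ell,(m+1)\ell]$, plus the sum of its absolute jumps in
$((m-1)\ell,(m+1)\ell]$. Each jump is counted for at most two values of $m$,
and $E(\cdot)$ spends mean time $1/\rho$ at each $n$. Therefore
\begin{equation}\label{e.tv}
 \sum_mq(m,z)\le\frac1{\rho\ell}\sum_ng_z(n)+2\sum_n|g_z(n+1)-g_z(n)| .
\end{equation}
Since $g_z(n)\le\PP(|S_n-z|\le\ell)$, the right side is bounded in $z$.

Put $\varphi_z(n)=Lz^{-1/2}\phi((z-n)/\sqrt z)$. We claim that
$\sum_n|g_z(n)-\varphi_z(n)|\to0$. For fixed $K$, the sum over
$|n-z|\le K\sqrt z$ tends to zero by \eqref{e.stone}. Over the same range, the
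sum of $\PP(|S_n-z|\le\ell)$ tends to $2\ell\int_{-K}^K\phi$. By Blackwell's
renewal theorem, its sum over all $n$ tends to $2\ell$. So the other values of
$n$ contribute arbitrarily little when $K$ is large, which proves the claim.
Finally, $\sum_n\varphi_z(n)\to L$ and the total variation of $\varphi_z$ tends
to zero. The result follows from \eqref{e.tv}. \done

\section{Selection of the uniform law}\label{s.select}

In this section $a_0=0$, and the initial condition is deterministic with
$W_0=w$. We follow the queue for $n$ batches. Limits are taken along an
arbitrary sequence of such models and integers for which
\begin{equation}\label{e.regime}
 \rho\to1,\qquad w\to\infty,\qquad n/\log w\to\infty,\qquad n/w\to0 .
\end{equation}
Define
\[
 \tau=n\wedge\min\{k:W_k\notin[w/2,2w]\},\qquad
 \Omega_*=\{W_k\in[w/2,2w]\text{ for all }k\le n\}.
\]
Then $t_k\le2w$ for $k\le\tau$, and $\tau=n$ on $\Omega_*$. We will use the
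times at which the servers are next available, as seen from $\beta_k$ and from
$a_k-$:
\[
 G^i_k=\beta_k+x^i(\beta_k)/c_i,\qquad H^i_k=a_k+X^i_k/c_i .
\]
For $k\ge1$ they satisfy
\begin{equation}\label{e.GH}
\begin{gathered}
 H^i_k=G^i_k\vee a_k,\qquad H^{i_k}_{k-1}=\beta_k,\\
 G^{i_k}_k=\beta_k+(b_k+\gamma)/c_{i_k},\qquad
 G^i_k=H^i_{k-1}\quad(i\ne i_k).
\end{gathered}
\end{equation}

\subsection{Small batches}

Lemma \ref{l.key} is sharp only for large batches, so we first show that small
ones are rare. Call a random set of indices \emph{negligible} if the expected
number of its elements below $\tau$ is $o(n)$.

\begin{lem}\label{l.small}
Assume \eqref{e.regime}. For each $K\ge0$ and each nonempty set $I$ of servers,
$\{k:X_k(I)\le K\}$ is negligible. Moreover, $\{k:b_k\le K\}$ is negligible and
$\E\sum_{k\le\tau}\iota_k=o(n)$.
\end{lem}

\textbf{Proof.} We prove the first assertion by downward induction on the size
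of $I$. It holds for the set of all servers, since $W_k\ge w/2$ for $k<\tau$.
Let $I$ be a proper subset, and suppose it holds for all larger sets and all
constants.

We first use the fact that the servers in $I$ cannot keep up with the input on
their own. Suppose that $i_{k+1},\ldots,i_{k'}\in I$, and that $\rho$ is close
enough to one that $(1-c_*)/\rho\le1-c_*/2$. Then
\[
 X_{k'}(I)\ge X_k(I)+\sum_{j:\,a_k\le U_j<a_{k'}}\bigl(v_j-(1-c_*/2)u_j\bigr).
\]
Different $k'$ give sums of different lengths. So given $\sF_k$, the expected
number of such $k'\ge k$ with $X_{k'}(I)\le K$ is at most $g(X_k(I))$, where
\[
 g(x)=\sum_{m\ge0}\PP\Bigl(x+\sum_{j\le m}(v_j-(1-c_*/2)u_j)\le K\Bigr).
\]
The steps of this random walk have positive mean and finite variance, so the
probabilities are summable by the Hsu--Robbins theorem \cite{HR}. By dominated
convergence, $g(x)\downarrow0$ as $x\to\infty$. Apply the bound at $k=0$ and at
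each $k<\tau$ with $i_k\notin I$. For every $L_1$ this gives
\begin{multline*}
 \E\#\{k<\tau:X_k(I)\le K\}\le g(0)+ng(L_1)\\
 +g(0)\,\E\#\{1\le k<\tau:i_k\notin I,\ X_k(I)\le L_1\}.
\end{multline*}
By Lemma \ref{l.renewal}(a), it now suffices to prove for each $i\notin I$ and
all $L_1,L_2$ that
\[
 \mathcal{K}=\{k\ge1:i_k=i,\ X_k(I)\le L_1,\ y_k\le L_2\}
\]
is negligible.

Let $I'=I\cup\{i\}$ and $L=L_2+L_1/c_*$. For $k\in\mathcal{K}$, \eqref{e.GH}
shows that the times $H^j_{k-1}$, $j\in I'$, all lie in $[\beta_k,\beta_k+L]$.
If one of them equals $a_{k-1}$, then $X_{k-1}(I')\le L$. Such $k$ are
negligible by the induction hypothesis.

For each remaining $k$, let $l<k$ be the last index with $i_l\in I'$. It exists
for all but at most one $k$, and different $k$ give different $l$. For
$j\in I'$ we have $H^j_{k-1}=G^j_l\vee a_{k-1}=G^j_l$. Hence the times $G^j_l$,
$j\in I'$, are within $L$ of each other. This has two consequences. First,
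$X_l(I')\le L+(b_l+\gamma)/c_*$. So for each $L_3$, the indices $l$ that arise
in this way and have $b_l\le L_3$ are negligible, again by induction. Second,
$\beta_l+(b_l+\gamma)/c_{i_l}$ is within $L$ of $H^j_{l-1}$ for some
$j\ne i_l$. This places $b_l$ in one of $N-1$ intervals of length at most $2L$
that are determined by $\sF_{l-1}$. By \eqref{e.anti}, the conditional
probability that this happens with $b_l>L_3$ tends to zero uniformly as
$L_3\to\infty$. So $\mathcal{K}$ is negligible, and the induction is complete.

Taking $I$ to be a single server shows that $\{k:t_k\le K'\}$ is negligible for
each $K'$. Since $\sup_{t>K'}\PP(V(t)\le K)\to0$ as $K'\to\infty$, the set
$\{k:b_k\le K\}$ is negligible. Finally, \eqref{e.idle} shows that $\iota_k$
vanishes off a negligible set and is at most $y_k$. The $y_k$ are uniformly
integrable, which gives the last assertion. \done

\subsection{The order of the servers}

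The following proposition is the central step. It says that the queue avoids
every set of words that is exponentially unlikely for independent letters.

\begin{prop}\label{p.words}
Assume \eqref{e.regime}. Let $\mathcal{A}$ be sets of words of length $n$ with
$\mathsf{P}(\omega_1\cdots\omega_n\in\mathcal{A})\le Ce^{-\eta n}$, for fixed
$C$ and $\eta>0$. Then
\[
 \PP(\Omega_*\cap\{i_1\cdots i_n\in\mathcal{A}\})\to0 .
\]
\end{prop}

\textbf{Proof.} We round the history of the queue to a grid, bound the
probability of each rounded history forward in time, and count the histories
backward in time.

Fix $\delta\in(0,1/2)$ and $\ell\ge1$. Let $\vartheta$ be uniform on $[0,\ell)$
and independent of the queue. Write $[t]=\lfloor(t+\vartheta)/\ell\rfloor$,
coordinatewise for vectors. The \emph{record} $\Pi$ consists of $[a_0]$,
$[H_0]$, and $(i_k,[\beta_k],[G_k],[a_k],[H_k])$ for $1\le k\le n$. From it
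define
\begin{gather*}
 j_k=\bigl([a_k]-[\beta_k],\,[H_k]-[G_k]\bigr)\in\mathbb{Z}_+^{N+1},\\
 m_k=[\beta_k]-[a_{k-1}],\qquad h_k=[G_k^{i_k}]-[\beta_k].
\end{gather*}

\textbf{Probability of a record.} For $h\in\mathbb{Z}$, let $q_i(m,h)$ be the
quantity in Lemma \ref{l.key} with $L=c_i\ell$ and $z=c_ih\ell-\gamma$. Given
$\vartheta$ and $\sF_{k-1}$, we know $i_k$, $\beta_k$, and $m_k$, and
$|t_k-m_k\ell|\le\ell$. Prescribing $h_k=h$ confines $b_k$ to an interval of
length $c_{i_k}\ell$ lying within distance $\ell$ of $c_{i_k}h\ell-\gamma$.
Successive conditioning therefore gives, for each possible record $\pi$,
\begin{equation}\label{e.record}
 \PP(\Pi=\pi\mid\vartheta)\le\prod_{k=1}^nq_{i_k}(m_k,h_k),
\end{equation}
where the right side is evaluated at $\pi$. By Lemma \ref{l.key}, there are
$h_*$ and $M\ge2$, depending on $\delta$ and $\ell$, such that for $\rho$ close
to one,
\begin{equation}\label{e.sum}
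 \sum_{m\ge0}q_i(m,h)\le c_ie^\delta M^{1\{h\le h_*\}}
 \qquad\text{for all $i$ and $h$.}
\end{equation}

\textbf{Regular records.} Call a record regular if
\[
 \sum_k|j_k|\le\delta n,\qquad \#\{k:h_k\le h_*\}\le\frac{\delta n}{\log M},
 \qquad ([a_n],[H_n])\in[0,w^3]^{N+1}.
\]
By \eqref{e.GH}, $|j_k|\le(N+1)([a_k]-[\beta_k])$. Because of the random
offset, $\E([a_k]-[\beta_k])=\E y_k/\ell$. So the first condition fails with
probability at most $C/(\delta\ell)$, with $C$ independent of $\delta$ and
$\ell$. If $h_k\le h_*$ then $b_k\le(h_*+1)\ell$. So by Lemma \ref{l.small},
the second condition fails on $\Omega_*$ with vanishing probability. The same
is true of the third, because on $\Omega_*$ we have $a_n\le2nw+\sum_ky_k$ and
$H^i_n\le a_n+2w/c_*$.

\textbf{Counting.} A record can be reconstructed backward using \eqref{e.GH}.
From $([a_k],[H_k])$ and $j_k$ we obtain $([\beta_k],[G_k])$. The letter $i_k$
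then gives $h_k$ and $[H_{k-1}]$, and $m_k$ gives $[a_{k-1}]$. Hence the record
is determined by $([a_n],[H_n])$ and the three sequences $(j_k)$, $(i_k)$, and
$(m_k)$. In this reconstruction $h_k$ does not depend on $m_1,\ldots,m_k$.

For a regular record, the right side of \eqref{e.record} is at most
\[
 e^{\delta n}\prod_{k=1}^nq_{i_k}(m_k,h_k)M^{-1\{h_k\le h_*\}} .
\]
Fix everything except $(m_k)$, and sum this expression over $m_1$, then over
$m_2$, and so on. By \eqref{e.sum}, the result is at most
$e^{2\delta n}\prod_kc_{i_k}$. The sum of $\delta^{\sum_k|j_k|}$ over all
sequences $(j_k)$ is $(1-\delta)^{-(N+1)n}$, so at most
$\delta^{-\delta n}(1-\delta)^{-(N+1)n}$ of them occur in regular records. There
are at most $(w^3+1)^{N+1}=e^{o(n)}$ choices of $([a_n],[H_n])$. Thus the
probability that $\Pi$ is regular and its word lies in $\mathcal{A}$ is at most
\[
 \exp\Bigl(n\bigl(-\eta+2\delta-\delta\log\delta-(N+1)\log(1-\delta)+o(1)\bigr)
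 \Bigr).
\]
Choose $\delta$, depending only on $\eta$ and $N$, so that this tends to zero.
The probability in the proposition then has upper limit at most
$C/(\delta\ell)$. Now let $\ell\to\infty$. \done

\subsection{Time averages}

\begin{prop}\label{p.local}
Assume \eqref{e.regime} and $n(1-\rho)\to0$. Then
$\sup_{t<a_n}|W(t)-w|=o_P(w)$. If $f$ is bounded and continuous, and $\lambda$
runs through constants converging to $\lambda_0\in[0,\infty)$, then
\[
 \frac1{nw}\int_0^{a_n}f(\lambda\cZ(t)/w)\,dt\to\frac{\bar f(\lambda_0)}N
 \quad\text{in probability.}
\]
In particular, $a_n/(nw)\to1/N$ in probability.
\end{prop}

\textbf{Proof.} Since $\sum_{k\le n}y_k=O_P(n)$, we have $a_\tau\le3nw$ with
probability tending to one. Note that $\sqrt{nw}$ and $nw|1-\rho|$ are both
$o(w)$. So by Lemma \ref{l.renewal}(c), for $g=\chi$ and for every bounded
continuous $g$,
\begin{equation}\label{e.lln}
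 \sup_{t\le3nw}|\langle g,\mathcal{E}(t)\rangle-t\langle g,\nu\rangle|=o_P(w).
\end{equation}
For $t<a_\tau$ we have $|W(t)-w|\le|V(t)-t|+n\gamma+\sum_{k\le n}y_k$, which is
uniformly $o_P(w)$. Hence $\PP(\Omega_*)\to1$ and the first assertion holds. It
also follows that the errors in \eqref{e.err} are $o_P(w)$, uniformly in
$k\le n$.

Assume $|f|\le1$, and define
\begin{align*}
 J_k&=\frac1w\int_{a_k}^{a_{k+1}}f(\lambda\cZ(t)/w)\,dt,\\
 \Psi(x,B)&=\int_0^{\min_ix^i/c_i}f\bigl(\lambda_0z(x,B,s)\bigr)\,ds .
\end{align*}
The function $\Psi$ is continuous by Lemma \ref{l.R}. Put
$\psi(\omega)=\Psi(\bar X_0,\bar B)$. By \eqref{e.Xi}, we must show that
$n^{-1}\sum_{k<n}J_k\to\mathsf{E}\psi$.

Suppose that every letter occurs in $i_1\cdots i_k$, and let $B^i_k$ be the
size of the last of these batches at server $i$. The topology of $\cM$ is
generated by countably many of the functions in \eqref{e.lln}. So for
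$s<t_{k+1}$, the measures $\mathcal{B}_i(a_k+s)/w$ and $\mu(a_k+s)/w$ are within
$o_P(1)$ of $(B^i_k/w)\nu$ and $(s/w)\nu$, uniformly in $s$ and $k<n$. Bounded
multiples of $\nu$ form a compact set of atom-free measures, so Lemma \ref{l.R}
gives, uniformly in these $k$,
\begin{equation}\label{e.J}
 J_k=\Psi(X_k/w,B_k/w)+o_P(1).
\end{equation}

Fix integers $p$ and $m$. Call a word $\omega_{-m+1}\cdots\omega_m$ good if its
first half contains every letter and its second half has $p$ rounds. For a good
word let $\psi_m$ be the value of $\psi$ at its periodic extension $\omega'$,
and for other words let $\psi_m=0$. Suppose that $m\le k\le n-m$ and that
$i_{k-m+1}\cdots i_{k+m}$ is good. Iterating \eqref{e.err} backward from $k+m$
and using Lemma \ref{l.contract}, we get
\[
 |X_{k+l}/w-\bar X_l(\omega')|\le2(1+2c_*)^{-p}+o_P(1),\qquad -m<l\le0,
\]
uniformly in $k$. Since $b_l=X_l^{i_l}+o_P(w)$ uniformly in $l\le n$, the same
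bound holds for $|B^i_k/w-\bar B^i(\omega')|$. These bounds also hold, without
the $o_P(1)$, between any two fluid paths that share the good word.

Let $\varepsilon>0$. By uniform continuity of $\Psi$ on bounded sets and
\eqref{e.J}, we can choose $p$ so that, for every $m$, on good words
\[
 |\psi-\psi_m|\le\varepsilon,\qquad
 |J_k-\psi_m(i_{k-m+1}\cdots i_{k+m})|\le\varepsilon+o_P(1).
\]
Then choose $m$ so that good words have $\mathsf{P}$-probability at least
$1-\varepsilon$. Consider the moving averages, along a word of length $n$, of
$\psi_m$ and of the indicator of good words. Changing one letter changes them by
$O(1/n)$. By the bounded differences inequality \cite{Mc}, the
$\mathsf{P}$-probability that either differs from its mean by more than
$\varepsilon$ is exponentially small. By Proposition \ref{p.words}, neither
does so for $i_1\cdots i_n$, with probability tending to one. Also
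$\max_{k<n}|J_k|\le3$ with probability tending to one. On these events
$|n^{-1}\sum_{k<n}J_k-\mathsf{E}\psi|\le C\varepsilon+o_P(1)$. \done

\section{Convergence to the limit}\label{s.conv}

We now assume \eqref{e.ht}, and usually omit the superscript $r$. Suppose for
the moment that $a_0=0$. Let $Y_j=W(U_j-)$ and $\xi_j=v_j-u_j/\rho$. If no batch
starts in $[U_j,U_{j+1})$, then all servers are busy there and
$Y_{j+1}=Y_j+\xi_j$. Otherwise $U_{j+1}=a_k$ for some $k$, and
$Y_{j+1}=Y_j+\xi_j+\gamma+\iota_k$. Squaring and summing gives
\begin{equation}\label{e.square}
 Y_{m+1}^2=Y_1^2+2\sum_{j\le m}Y_j\xi_j+\sum_{j\le m}\xi_j^2
 +\sum_{k\ge1:\,a_k\le U_{m+1}}D_k,
\end{equation}
where $D_k=2W_k(\gamma+\iota_k)-(\gamma+\iota_k)^2$. We will show that the last
sum grows at rate $2N\gamma$.

\subsection{Blocks of batches}

Fix a threshold $w_*$, and consider a deterministic initial condition with
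$a_0=0$ and $W_0=w$. If $w\ge w_*$, take $n=\lceil\log^2w\rceil$ and define
$\tau$ as in Section \ref{s.select}. If $w<w_*$, take $n=\tau=1$. The first
\emph{block} is the time interval $[0,a_\tau)$. It is called low if $w<w_*$,
middle if $w_*\le w\le r^{3/2}$, and high otherwise. Repeating the construction
from $a_\tau$ divides the time axis into blocks. The estimates below apply to
each of them, conditionally on its past.

For a constant $M$ and a continuous $f$ with $|f|\le1$, put
$\Delta=a_\tau$, $\Sigma=\sum_{j:U_j<\Delta}Y_j$, and
\begin{multline*}
 \Theta=|N\Delta-\tau w|+\sum_{k=1}^\tau|D_k-2\gamma w|\\
 +1_{\{w\le Mr\}}\left|\int_0^\Delta
 \bigl(f(\cZ(t)/r)-\bar f(W(t)/r)\bigr)dt\right| .
\end{multline*}

\begin{lem}\label{l.block}
There is a constant $C$, independent of $w_*$, $M$, and $f$, such that every
block satisfies $\E\Sigma\le Cn(1+w)^2$, $\E\Theta\le Cn(1+w)$, and
\begin{equation}\label{e.drift}
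 \E W_\tau^2-w^2\le2(1-1/\rho)\,\E\Sigma+Cn(1+w).
\end{equation}
Given $M$, $f$, and $\varepsilon>0$, one can choose $w_*$ so that the following
hold for all large $r$, uniformly in the initial condition.

\noindent\textup{(a)} Middle blocks satisfy $\E\Theta\le\varepsilon nw$ and
$nw\le2N\,\E[\Delta\wedge r^2]$.

\noindent\textup{(b)} High blocks satisfy $\E\Sigma\ge w^2/64$.
\end{lem}

\textbf{Proof.} By \eqref{e.idle}, $|W_k-W_{k-1}|\le|b_k-t_k|+\gamma+y_k$, and so
\begin{equation}\label{e.D}
 |D_k-2\gamma W_{k-1}|\le2W_{k-1}\iota_k
 +2|b_k-t_k|(\gamma+y_k)+3(\gamma+y_k)^2 .
\end{equation}
On the event $\{k\le\tau\}\in\sF_{k-1}$ we have $t_k\le W_{k-1}\le2w$. Write
$|b_k-t_k|\le|b_k-\rho t_k|+2w|1-\rho|$, and apply Lemma \ref{l.renewal} and the
Cauchy--Schwarz inequality. The conditional mean of the last two terms of
\eqref{e.D} is then at most $C(1+w)$, and it is $o(w)$ as $w\to\infty$ and
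$\rho\to1$. The conditional mean of the first term is at most $Cw$. Also
$\Delta\le2nw+\sum_{k\le n}y_k$. This proves the bound on $\E\Theta$.

Batch $k$ has conditional mean number of jobs at most $C(1+w)$, and each of its
jobs has $Y_j\le W_{k-1}+b_k$. Lemma \ref{l.renewal}(c) then bounds $\E\Sigma$.
The number of arrivals in the block is a stopping time for the pairs
$(u_j,v_j)$, and $\E\xi_j=1-1/\rho$. Taking expectations in \eqref{e.square} at
that time gives \eqref{e.drift}.

For (a), it suffices to consider any sequence with $w\to\infty$, $r\to\infty$,
and $w\le r^{3/2}$, along which $w/r$ converges in $[0,\infty]$. Proposition
\ref{p.local} applies to it. Thus $\PP(\tau=n)\to1$, and the first and third
terms of $\Theta$, as well as $\sum_{k\le\tau}|W_{k-1}-w|$, are $o_P(nw)$. Their
means are $o(nw)$, because they are bounded by $C(nw+\sum_{k\le n}y_k)$. By
Lemma \ref{l.small}, $\E\sum_{k\le\tau}W_{k-1}\iota_k=o(nw)$. With \eqref{e.D},
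this gives $\E\Theta=o(nw)$. Since $nw=o(r^2)$, we also get
$\E[\Delta\wedge r^2]/(nw)\to1/N$.

For (b), consider any sequence with $r\to\infty$ and $w>r^{3/2}$. It satisfies
\eqref{e.regime}. Words missing a letter are exponentially unlikely under
$\mathsf{P}$. So by Proposition \ref{p.words}, on $\Omega_*$ every server starts
a batch during the block, except with vanishing probability. In that case
$\Delta\ge\max_iX^i_0/c_i\ge w$. Off $\Omega_*$ we have $|W_\tau-w|>w/2$. This
is compatible with $\Delta\le w/8$ only if $V(w/8)+n\gamma>w/2$, which has
vanishing probability. Hence $\PP(\Delta>w/8)\to1$. With probability tending to
one at least $w/16$ jobs arrive in $[0,w/8]$, and each has $Y_j\ge w/2$. This
gives (b). \done

A low block lasts at least $u_1/2$. So with $w_*$ as in the lemma, there is a
constant $C'$, depending on $w_*$, such that
\begin{equation}\label{e.length}
 n(1+w)\le C'\,\E[\Delta\wedge r^2]\qquad\text{for low and middle blocks.}
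\end{equation}
Index the successive blocks by $l\ge0$, with start times $s_l$ and initial
workloads $w_l$. For every $t\ge0$,
\begin{equation}\label{e.total}
 \sum_{l:\,s_l\le t}\Delta_l\wedge r^2\le t+r^2 .
\end{equation}

\subsection{The diffusion limit}\label{s.diffusion}

We now prove Theorem \ref{t.main}. Any jobs waiting at time $0-$ are taken by
time $W(0-)$. So by \eqref{e.init} and Lemma \ref{l.renewal}, $a_0=O_P(r)$.
Before $a_0$ at most one batch starts, and the unused capacity is at most $U_1$
plus one interarrival time. Hence $W$ changes by $o_P(r)$ on $[0,a_0)$, and we
may assume $a_0=0$. For the next two steps, tightness of $W_0/r$ allows us to
condition on an initial condition with $W_0\le Lr$. Fix $T>0$.

\textbf{Compact containment.} Choose $w_*$ for $\varepsilon=1$ and $f=0$, so
that it does not depend on $M$. Let
\[
 l^*=\min\{l:s_l>r^2T\text{ or }w_l>Mr\}.
\]
For large $r$ no block before $l^*$ is high. By Lemma \ref{l.block} and
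\eqref{e.length}, for these blocks the right side of \eqref{e.drift} is at most
$C(1+M)\E[\Delta\wedge r^2]$. Summing and using \eqref{e.total},
\[
 M^2r^2\,\PP(w_{l^*}>Mr)\le\E w_{l^*}^2\le L^2r^2+C(1+M)(T+1)r^2 .
\]
So $\max\{w_l:s_l\le r^2T\}=O_P(r)$. During batch interval $[a_{k-1},a_k)$ of
block $l$, we have $W(t)\le2w_l+b_k+\gamma$ and $t_k\le2w_l$. Lemma
\ref{l.renewal}(c) now gives
\begin{equation}\label{e.contain}
 \sup_{t\le r^2T}W(t)=O_P(r).
\end{equation}

\textbf{Averaging.} Now fix $M$, $f$ with $|f|\le1$, and $\varepsilon$. Choose
$w_*$ for them, and define the blocks and $l^*$ again. By Lemma
\ref{l.block}(a) and \eqref{e.total}, the middle blocks contribute at most
$2N\varepsilon(T+1)r^2$ to $\E\sum_{l<l^*}\Theta_l$. The low blocks contribute
at most
\[
 C(1+w_*)\,\E\#\{j:U_j\le r^2T,\ Y_j<w_*\}.
\]
This is $o(r^2)$. Indeed $Y_{j+1}\ge(Y_j+\xi_j)^+$, so $Y_j$ dominates the
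reflected random walk with steps $\xi_j$ started at zero. Under diffusion
scaling that walk converges to a reflected Brownian motion, which has no atom
at zero at positive times. Hence $\PP(Y_{\lceil r^2t\rceil}<w_*)\to0$ for each
$t>0$, and the claim follows from bounded convergence and
$\E(E(r^2T)-2r^2T)^+=o(r^2)$.

If the workload stays below $Mr$ until time $r^2T$, then the blocks before $l^*$
cover $[0,r^2T]$. On this event, for all $t\le r^2T$,
\begin{multline}\label{e.two}
 \Bigl|\sum_{k\ge1:\,a_k\le t}D_k-2N\gamma t\Bigr|
 +\Bigl|\int_0^t\bigl(f(\cZ(s)/r)-\bar f(W(s)/r)\bigr)ds\Bigr|\\
 \le C\sum_{l<l^*}\Theta_l+C\max_{l<l^*}n_lw_l .
\end{multline}
Here a complete block contributes at most $C\Theta$, and for the incomplete one
we use $\Delta\le\Theta+nw$ and $\sum_k|D_k|\le\Theta+2\gamma nw$. The maximum
is $o(r^2)$. Let $r\to\infty$, then $\varepsilon\to0$, and then $M\to\infty$,
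using \eqref{e.contain}. This shows that the left side of \eqref{e.two} is
$o_P(r^2)$, uniformly in $t\le r^2T$. In particular \eqref{e.avg} holds.

\textbf{Identification of the workload.} Put
$Q^r(t)=r^{-2}Y^2_{\lfloor r^2t\rfloor+1}$ and
$\Lambda^r(t)=r^{-1}\sum_{j\le r^2t}\xi_j$. By \eqref{e.square},
\[
 Q^r(t)=K^r(t)+2\int_0^t\sqrt{Q^r(s-)}\,d\Lambda^r(s),
\]
where, by \eqref{e.two} and the law of large numbers,
$K^r(t)-Q^r(0)\to(\kappa+2N\gamma)t$ in probability, uniformly on compact sets.
Donsker's theorem gives $\Lambda^r\Rightarrow\Lambda$, jointly with the initial
values.

We use Theorem 5.4 of Kurtz and Protter \cite{KP}. It applies to equations of
this form with a continuous coefficient when $(K^r,\Lambda^r)$ converges in
distribution, and $\Lambda^r$ is a martingale plus a finite variation process
whose expected quadratic and total variations, respectively, are bounded on
compact intervals. If the limiting equation has a global solution that is
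locally unique, then $Q^r$ converges to it in distribution. The variation
bounds hold because $\E\xi_1=O(1/r)$ and $\E\xi_1^2$ is bounded. The limiting
equation is \eqref{e.sde}, so $Q^r\Rightarrow Q$.

Finally, $|W(t)-Y_j|\le v_j+\gamma+u_j/\rho$ for $t\in[U_j,U_{j+1})$. The
maximum of these bounds over $O(r^2)$ indices is $o_P(r)$, and
$r^{-2}E(r^2t)\to t$ uniformly on compact sets in probability. Hence
$\hat W^r\Rightarrow W^*$. \done

\subsection{The steady state}

We next prove Theorem \ref{t.steady}. Choose $w_*$ for $\varepsilon=1$ and
$f=0$. For large $r$ we have $2(1-1/\rho)\le-3\theta/(2r)$. For high blocks,
Lemma \ref{l.block}(b) gives $Cn(1+w)\le\theta\,\E\Sigma/(2r)$, because
$w/\log^2w$ is much larger than $r$. With \eqref{e.drift} and \eqref{e.length},
it follows that every block satisfies
\[
 \E W_\tau^2-w^2+\theta r^{-1}\E\Sigma\le C\,\E[\Delta\wedge r^2].
\]
Start from a deterministic state with $a_0=0$, and sum over the blocks that
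begin by time $t$. This yields
$\theta r^{-1}\E\sum_{j\le E(t)}Y_j\le W_0^2+C(t+r^2)$. Since
$\int_0^tW(s)\,ds\le\sum_{j\le E(t)}(Y_j+v_j+\gamma)u_j/\rho$, we obtain
\begin{equation}\label{e.tight}
 \limsup_{t\to\infty}\frac1t\int_0^t\PP(W(s)>Mr)\,ds\le\frac CM,\qquad M>0.
\end{equation}
Conditioning on $\sF_0$ and using Fatou's lemma extends this to every initial
condition.

Choose $T_r\ge r^3$ so large that $\PP(U^r_1>T_r/r)\le1/r$, and that at $t=T_r$
the average in \eqref{e.tight} is at most $2C/M$ for all positive integers
$M\le r$. We may also require that the upper limit in the theorem is attained
within $1/r$ at $t=T_r$. Restart the $r$th model at an independent time that is
uniform on $[0,T_r]$. The new initial workloads divided by $r$ are tight. By
Lemma \ref{l.renewal}(a), so are the times until the next arrival. Hence every
subsequence has a further subsequence along which Theorem \ref{t.main} applies
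to the restarted models.

Shifting the uniform time by $r^2t$ changes its law by $o(1)$ in total
variation. So the limit $W^*(t)$ has the same law for all $t$, which must be
that of $W^*(\infty)$. For the same reason, the average
$T_r^{-1}\int_0^{T_r}\E f(\cZ^r(s)/r)\,ds$ differs by $o(1)$ from the mean of
$\int_0^1f(\hat\cZ^r(s))\,ds$ in the restarted model. By \eqref{e.avg}, this
converges to $\E\bar f(W^*(\infty))=\E f(W^*(\infty)\Xi)$. \done

\subsection{The time needed for averaging}

It remains to prove Theorem \ref{t.scale}. Suppose that
$h_r/(r\log r)\to\infty$. As in Section \ref{s.diffusion}, we may discard the
initial interval of length $a_0=O_P(r)$. After conditioning, we may assume that
the initial condition is deterministic with $w/r\to\lambda$. Then
$n=\lfloor Nh_r/w\rfloor$ satisfies the hypotheses of Proposition
\ref{p.local}. It gives $a_n/h_r\to1$ in probability, and hence the required
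convergence.

Conversely, suppose that $h_r\le C_0r\log r$ along a subsequence. Let $\omega$
repeat the word $12\cdots N$, and let $\bar X_k$ be its periodic fluid path.
Start the queue with $a_0=0$, one job at each server, and
$X_0=\lambda r\bar X_0$. Put $d_k=|X_k/(\lambda r)-\bar X_k|$. By Proposition
\ref{p.fluid} and periodicity, there is $\delta>0$ such that $d_{k-1}\le\delta$
implies $i_k=\omega_k$ and $\delta r\le t_k\le2\lambda r$. Let $K\ge3$ bound the
norms of the maps $A_i^{-1}$. Apply Lemma \ref{l.renewal} on
$[0,3\lambda r\log r]$. With \eqref{e.err}, it shows that with probability
tending to one,
\[
 d_k\le Kd_{k-1}+r^{-1/3}
\]
for all $k\le\log r$ with $d_0,\ldots,d_{k-1}\le\delta$. Therefore $d_k\to0$
uniformly for $k\le\log r/(4\log K)$.

It follows that for some $\varepsilon>0$, the vector of first moments of
$\cZ(t)/(\lambda r)$ stays within $o_P(1)$ of the set
\[
 \mathcal{O}=\{(\bar X_k-sc,s):0\le k<N,\ 0\le s\le\bar b_{k+1}\}
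\]
for all $t\le\varepsilon r\log r$. This is a finite union of segments in a
simplex of dimension $N\ge2$, so it is null for the uniform law. Choose a
continuous function $f$ of the first moments, with values in $[0,1]$, that
equals one near $\lambda\mathcal{O}$ and has
$\bar f(\lambda)<1\wedge(\varepsilon/C_0)$. Along the subsequence, its time
average over $[0,h_r]$ is at least $1\wedge(\varepsilon/C_0)$ with probability
tending to one. So the convergence fails. \done

\section{Discussion and application}

\textbf{Waiting time.} A job arriving at time $t$ would wait
$\min_ix^i(t)/c_i$ before its batch is taken. Since
$|x^i-\langle\chi,\sigma_i\rangle|\le\gamma$, this is a continuous function of
the state up to a bounded error. For a uniform point of the unit simplex in
$\mathbb{R}_+^{N+1}$, the probability that $x^i>c_is$ for all $i\le N$ is
$(1-s)^N$. So in the stationary case of Theorem \ref{t.steady}, the virtual
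waiting time divided by $r$ converges in distribution to the product of
$W^*(\infty)$ and an independent $\operatorname{Beta}(1,N)$ variable. This
limit does not depend on how the total speed is divided among the servers.

\textbf{Queue length.} In $\Xi$ the waiting room has mean mass $1/(N+1)$. Server
$i$ starts fluid batches at rate $Nc_i$. By Proposition \ref{p.fluid}, their
sizes have the $\operatorname{Beta}(1,N-1)$ law, with second moment
$2/(N(N+1))$. The time integral of the mass of a batch of size $b$ is
\[
 \frac{b^2}{c_i}\int_0^1\langle1,R(\nu,x)\rangle\,dx
 =\frac{b^2}{c_i}\int_0^\infty\nu((s,\infty))^2\,ds
 =\frac{b^2}{c_i}\,\E[v_1\wedge v_2].
\]
Hence the mean total mass of $\Xi$, which is the mean number of jobs per unit of
workload in the limit, equals
\[
 \frac{1+2N\,\E[v_1\wedge v_2]}{N+1}.
\]

\textbf{Scope.} Theorem \ref{t.main} describes the state through time averages.
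We have not shown that $\hat\cZ^r(t)$ converges in distribution at each fixed
$t>0$ for non-stationary initial conditions. Theorem \ref{t.steady} does not
require a stationary version to exist, and we have not constructed one.
Processor sharing entered the proofs only through the map $R$. The results on
workload and waiting time therefore hold for every work-conserving discipline
within batches.

\end{document}
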